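# Optimal Collision-Free Planning for Several Robots in Hierarchical Finite State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ labelled robots that share an environment modelled as a hierarchical finite state machine (HFSM). The robots move one at a time, wait at no cost, and may never occupy the same state. The objective is the sum of the non-negative transition costs. We give an exact algorithm whose offline step is linear in the number of distinct machines and whose online step is linear in the depth, although the number of states can be exponential in the depth. The work per machine is polynomial for every fixed $k$, and is $2^{\mathrm{poly}(k)}$ if machine size and alphabet are bounded. The algorithm rests on a theorem about arbitrary directed graphs: every plan can be rearranged, without using any arc more often, so that the number of changes of the moving robot is polynomial in $k$ alone. When $k$ is part of the input, the decision problem is therefore in NP, even with shared machines and binary costs, and it is NP-complete. It is W[1]-hard in $k$ if either the machine size or the alphabet is unbounded.

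## I. Introduction

### A. Motivation

Large environments are often built from nested, repeated parts, such as sites, halls, aisles and work desks. HFSMs [1] describe them compactly. Stefansson and Johansson [2] showed that one robot can plan optimally in an HFSM without expanding it. Each machine is summarised offline by its cheapest exits. A query then examines only the machines that contain the initial state or the goal.

A warehouse rarely has just one robot, and this method fails already for two. Suppose that two robots enter a subsystem in one order and must leave in the other. If the subsystem is a one-way corridor, this is impossible. If the corridor has one siding, it is possible. The two subsystems can have the same exit costs, and the siding can lie arbitrarily deep in a machine that contains no initial or goal state.

A search over joint positions would find the siding, but it would expand the hierarchy. To avoid this, one needs a small summary of everything that robots can usefully do together inside a machine. It is not evident that one exists, since an optimal plan might require the robots to give way to each other a number of times that grows with the system.

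### B. Contribution

We solve this problem exactly for total transition cost, with sequential moves and free waiting. There are three contributions.

Firstly, we bound the interaction between robots. A *slide* is a sequence of consecutive moves by one robot. In any directed graph, every plan can be replaced by one that has the same outcome, uses no arc more often, and consists of $O(k^{19})$ slides (Theorem 1). The bound depends neither on the graph nor on the costs.

Secondly, we give a hierarchical planning algorithm (Theorem 2). Offline, it selects for each machine a set of *parking states*, whose size is bounded in terms of $k$ and the input alphabet $\Sigma$. Online, it revisits only the machines above the initial and goal states. If machines have at most $b_s$ nodes, the work per machine is $b_s^{k+2}(|\Sigma|+2)^{\mathrm{poly}(k)}$. Thus the linear offline time and depth-dependent online time of [2] are attainable for any fixed number of robots.

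Thirdly, we identify the limits. For unbounded $k$ the decision problem is NP-complete (Theorem 3), so the exponentially compact description does not raise its complexity class. The problem is fixed-parameter tractable in $(k,b_s,|\Sigma|)$, but W[1]-hard in $k$ when only $b_s$ or only $|\Sigma|$ is bounded (Theorem 4).

### C. Related Work

We use the formalism of [2], which builds on [3]. Later work treats reconfiguration and identical machines [4], [5], and finds single-entry hierarchies in flat graphs [6]. These works concern one agent. For general concurrent hierarchical machines, reachability is EXPSPACE-complete [7]. Summarising a hierarchical graph from the bottom up is a classical technique [8]. Our task is to prove that small exact summaries exist for interacting robots.

On flat graphs, our model is known as pebble motion. Wilson [9] and Kornhauser, Miller and Spirakis [10] analysed feasibility on undirected graphs, and we use their results. Minimising the number of moves is NP-hard [11], and feasibility on directed graphs is NP-complete [12]. The polynomial length bounds in [10], [12] concern some feasible plan. They give no polynomial bound on the length of a cheapest plan when costs are binary. The number of slides, without regard to their cost, is studied in [13]. Interchangeable robots can be routed by flow arguments [13], [14], which we recall in Lemma 2.

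The closest optimality results concern unit costs on undirected graphs, with synchronous moves. Eiben, Ganian and Kanj [15] bound the number of turns on grids. Deligkas et al. [16] prove fixed-parameter tractability in $k$ plus treewidth. For sequential moves, Corollary 1 gives the latter conclusion for directed graphs with arbitrary non-negative costs.

### D. Outline

Section II defines the model. Section III presents the structure theorem and the algorithm. Section IV gives the complexity limits, and Section V concludes. The proofs are collected in the Appendix.

## II. Problem Formulation

### A. Hierarchical Finite State Machines

**Definition 1 (Mealy machine).** A Mealy machine $M$ has a finite set $Q(M)$ of nodes, a start node $s(M)$, a partial transition function $\delta_M:Q(M)\times\Sigma\rightharpoonup Q(M)$, and costs $\gamma_M:Q(M)\times\Sigma\to[0,\infty)$.

**Definition 2 (Hierarchical Mealy machine [2]).** A hierarchical Mealy machine (HiMM) $Z$ is a finite tree of Mealy machines with a common alphabet $\Sigma$. Each node is either refined by a child machine or is a *state*. We add a top node $q_0$, refined by the root machine.

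The set of states is $S_Z$, and $S_q$ is the set of states at or below the node $q$. Put $\mathrm{start}(q)=q$ if $q$ is a state, and $\mathrm{start}(q)=\mathrm{start}(s(M))$ if $M$ refines $q$.

To apply the input $x$ at a state $a$, find the lowest node $r$ at or above $a$ for which $\delta_M(r,x)$ is defined, where $r\in Q(M)$. The transition leads to $\mathrm{start}(\delta_M(r,x))$ and costs $\gamma_M(r,x)$. If there is no such $r$, the input cannot be applied.

This transition is *internal to* $q$ if $r$ is strictly below $q$. For $a\in S_q$, the input $x$ *leaves* $q$ from $a$ if no such $r$ exists strictly below $q$.

Identical subtrees may be stored once. We write $N$ for the number of stored machines, $b_s$ for the largest $|Q(M)|$, and $d=\mathrm{depth}(Z)+1$ for the number of layers. A state is named by its path from the root. Time bounds count additions and comparisons of costs as unit operations. For integer costs, all numbers involved have polynomial length.

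### B. Problem Statement

The states and transitions of $Z$ form a weighted directed graph. The following definitions apply to any finite directed graph, with parallel arcs allowed.

A *configuration* places $k$ labelled robots on distinct vertices. A *move* takes one robot along an arc to a vertex that holds no other robot. A *plan* is a sequence of moves from a given configuration, and its cost is the sum of the arc costs. Moves along self-loops change nothing and are always deleted.

Given $Z$, an initial configuration and a goal configuration, the problem is to find a cheapest plan between them, or to report that none exists.

**Remark 1.** Simultaneous moves can be serialised at the same cost unless they rotate a fully occupied cycle. Such rotations are not allowed here. We do not treat objectives that charge for waiting, such as makespan.

## III. Hierarchical Multi-Robot Planning

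### A. Overview

We first show that an optimal plan is determined by a short list of stopping states. The offline step discards stopping states that are not needed, whatever happens outside their machine. It depends on $Z$ and $k$, but not on the query. The online step repeats this computation along at most $2k$ paths of the hierarchy.

**Algorithm 1: Hierarchical multi-robot planning**

1. *Offline:* run Prune (Algorithm 2) once for each stored machine, from the bottom up.
2. *Online:* mark the nodes that contain an initial or goal state.
3. Run Prune again on the marked refined nodes, from the bottom up, with the initial and goal states prescribed.
4. Read off the best list of stopping states at $q_0$, and expand it into moves.

### B. Plans with Few Slides

**Definition 3 (Replacement).** A replacement of a plan $u$ is a plan with the same initial and final configurations that uses each arc at most as often as $u$ does.

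**Theorem 1 (Few slides).** There is a function $L$, with $L(k)<(k+1)!$ and $L(k)=O(k^{19})$, such that every plan for $k$ robots in a finite directed graph has a replacement with at most $L(k)$ slides.

**Remark 2 (Intuition).** A stretch of a plan is easy to simplify if the robots may exchange roles. The proof simplifies it in small steps, each of which changes the outcome for only a few robots. There are only polynomially many such changes. Hence, among sufficiently many stretches, some changes cancel.

Put $m=k(L(k)+1)$, and let the robots take turns cyclically, with empty turns allowed. A *waypoint list* is a sequence $w=(w_1,\dots,w_m)$ of vertices. In turn $j>k$, one robot goes from $w_{j-k}$ to $w_j$ while the others stand on
$$F_j(w)=\{w_{j-k+1},\dots,w_{j-1}\}.$$
Let $\mathrm{dist}_F(a,t)$ be the least cost of a walk from $a$ to $t$ with no vertex in $F$, endpoints included. Minima over empty sets are $\infty$. Define
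$$J(w)=\sum_{j=k+1}^{m}\mathrm{dist}_{F_j(w)}(w_{j-k},w_j).$$
The first $k$ and the last $k$ indices are *pinned*. A list is *admissible* if these entries equal the initial and goal configurations, respectively.

**Proposition 1.** The optimal cost is the minimum of $J(w)$ over admissible lists. For an admissible list with $J(w)<\infty$, the corresponding shortest walks form a plan of cost $J(w)$.

**Corollary 1.** On a directed graph with non-negative costs whose underlying graph has treewidth $\omega$, the optimal cost can be computed in time $f(k,\omega)$ times the size of the graph, for some function $f$.

### C. Offline Step

We first extend the exit costs of [2] to allow for parked robots. Let $q$ be a node, $F\subseteq S_q$ and $a\in S_q$.

- For $t\in S_q$, let $c^q_F(a,t)$ be the least cost of a walk from $a$ to $t$ that avoids $F$ and uses only transitions internal to $q$.
- For $x\in\Sigma$, let $c^q_F(a,x)$ be the minimum of $c^q_F(a,t)$ over the states $t$ from which $x$ leaves $q$.

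The *table* of a set $P\subseteq S_q$ lists these numbers for $a\in P$, targets in $P\cup\Sigma$, and $F\subseteq P$ with $|F|<k$.

We compute a parking set $P_q$ containing $\mathrm{start}(q)$, together with its table. For a state $q$, put $P_q=\{q\}$. Its entries are $0$ if $F=\emptyset$ and $\infty$ otherwise.

Now let $M$ refine $q$, and put $U_q=\bigcup_{r\in Q(M)}P_r$. For $F\subseteq U_q$, form a graph $H_F$ on $U_q\cup\Sigma$. Each $a\in P_r$ has the following outgoing arcs, where $F_r=F\cap P_r$:

- an arc to each $t\in P_r$, of cost $c^r_{F_r}(a,t)$;
- if $\delta_M(r,x)$ is defined, an arc to $\mathrm{start}(\delta_M(r,x))$, of cost $c^r_{F_r}(a,x)+\gamma_M(r,x)$;
- if $\delta_M(r,x)$ is undefined, an arc to $x$, of cost $c^r_{F_r}(a,x)$.

**Proposition 2.** For $a\in U_q$ and $t\in U_q\cup\Sigma$, the number $c^q_F(a,t)$ is the least cost of a path from $a$ to $t$ in $H_F$ that avoids $F$.

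To prevent the parking sets from growing with the depth, we keep one best choice for each way in which a plan can use $q$.

**Definition 4 (Signature).** A signature $\sigma$ consists of a set $I\subseteq\{1,\dots,m\}$ and symbols $\alpha_j,\beta_j\in\Sigma\cup\{\mathsf{stop},\mathsf{none}\}$ for $k<j\le m$. We require $\alpha_j=\mathsf{none}$ if $j-k\notin I$, and allow $\mathsf{stop}$ at index $j$ only if $j\in I$. For $v:I\to S_q$, put $F_j=\{v_i:i\in I,\ j-k<i<j\}$ and
$$J_\sigma(v)=\sum_{j=k+1}^{m}\Big(c^q_{F_j}(v_{j-k},\alpha_j)+c^q_{F_j}(\mathrm{start}(q),\beta_j)\Big).$$
Here $\mathsf{stop}$ is read as $v_j$, and a term with $\mathsf{none}$ is zero.

The set $I$ records which waypoints lie in $q$. The symbol $\alpha_j$ records how the part of turn $j$ that begins inside $q$ ends. The symbol $\beta_j$ does the same for the part that enters $q$.

**Algorithm 2: Prune$(q)$**

1. Compute the table of $U_q$ by Proposition 2, and store the shortest paths.
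2. For each signature $\sigma$, find $v^\sigma:I\to U_q$ that minimises $J_\sigma$.
3. Let $P_q$ consist of $\mathrm{start}(q)$ and all values of the maps $v^\sigma$.

**Proposition 3.** We have $|P_q|\le 1+m(|\Sigma|+2)^{3m}$, and Algorithm 2 takes time at most
$$\tau=b_s^{k+2}(|\Sigma|+2)^{O(km)}.$$

### D. Online Step: Theory

Pruning is justified by an exchange property.

**Proposition 4 (Exchange).** Let $J(w)<\infty$, let $q$ be a node, and put $I=\{j:w_j\in S_q\}$. There is a signature $\sigma$ with index set $I$ that has the following property. If $v:I\to S_q$ satisfies $J_\sigma(v)\le J_\sigma(w|_I)$, then substituting $v$ for $w|_I$ does not increase $J$.

### E. Online Step: Algorithm

Unmarked nodes use the offline result for their machine. At a marked node $q$, Algorithm 2 is run with two restrictions:

- the pinned indices in $I$ must be exactly those whose prescribed states lie in $S_q$;
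- each $v^\sigma$ must take the prescribed values at those indices.

At the top node, the signature with $I=\{1,\dots,m\}$, all $\alpha_j=\mathsf{stop}$ and all $\beta_j=\mathsf{none}$ satisfies $J_\sigma=J$. The algorithm returns its minimiser, and obtains the moves by recursively expanding the stored shortest paths.

**Theorem 2 (Optimal planning).** For every HiMM and every $k$, Algorithm 1 finds the optimal cost and an optimal waypoint list, or correctly reports infeasibility. The offline step takes time $O(N\tau)$, and the online step finds the list in time $O(d\tau)$. The optimal plan can then be output in time $O(kd)$ per move.

For fixed $k$, both steps are polynomial in the stored size of $Z$. For bounded $b_s$ and $|\Sigma|$, they take time $2^{\mathrm{poly}(k)}N$ and $2^{\mathrm{poly}(k)}d$.

## IV. Complexity Limits

The *decision problem* asks whether there is a plan whose cost is at most a given bound. Costs and the bound are non-negative integers written in binary, and identical subtrees may be shared.

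**Theorem 3.** With $k$ part of the input, the decision problem is NP-complete.

The new part is membership in NP, since every feasible plan may have exponentially many moves.

**Theorem 4.** The decision problem is W[1]-hard with parameter $k$, even with polynomially bounded costs, in each of these cases:

(i) $Z$ is one machine with three inputs;

(ii) every machine of $Z$ has at most two nodes.

Unless FPT = W[1], the exponents of both $b_s$ and $|\Sigma|$ must therefore depend on $k$ in any algorithm of this kind.

## V. Conclusion

A fixed number of robots can be routed through an HFSM without collisions, at minimum total cost, and without expanding the hierarchy. The reason is that some optimal plan has a number of slides polynomial in the number of robots, whatever the graph and the non-negative costs.

The exponent in Theorem 1 is large, and we make no claim of practical efficiency. Finding the true growth of $L(k)$ is a natural next step. Waiting costs and synchronous rotations also remain to be treated.

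## References

[1] D. Harel. Statecharts: A visual formalism for complex systems. *Sci. Comput. Program.*, 8(3), 1987.

[2] E. Stefansson and K. H. Johansson. Hierarchical finite state machines for efficient optimal planning in large-scale systems. arXiv:2212.03724, 2022.

[3] O. Biggar, M. Zamani, and I. Shames. Modular decomposition of hierarchical finite state machines. arXiv:2111.04902, 2021.

[4] E. Stefansson and K. H. Johansson. Efficient and reconfigurable optimal planning in large-scale systems using hierarchical finite state machines. arXiv:2303.16567, 2023.

[5] E. Stefansson and K. H. Johansson. Efficient planning in large-scale systems using hierarchical finite state machines. arXiv:2501.08918, 2025.

[6] E. Stefansson, O. Biggar, and K. H. Johansson. Faster shortest-path algorithms using the acyclic-connected tree. arXiv:2504.08667, 2025.

[7] R. Alur, S. Kannan, and M. Yannakakis. Communicating hierarchical state machines. In *ICALP*, 1999.

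[8] T. Lengauer and E. Wanke. Efficient solution of connectivity problems on hierarchically defined graphs. *SIAM J. Comput.*, 17(6), 1988.

[9] R. M. Wilson. Graph puzzles, homotopy, and the alternating group. *J. Combin. Theory Ser. B*, 16, 1974.

[10] D. Kornhauser, G. Miller, and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In *FOCS*, 1984.

[11] D. Ratner and M. Warmuth. The $(n^2-1)$-puzzle and related relocation problems. *J. Symbolic Comput.*, 10(2), 1990.

[12] B. Nebel. The computational complexity of multi-agent pathfinding on directed graphs. *Artificial Intelligence*, 328, 2024.

[13] G. Călinescu, A. Dumitrescu, and J. Pach. Reconfigurations in graphs and grids. *SIAM J. Discrete Math.*, 22(1), 2008.

[14] J. Yu and S. M. LaValle. Distance optimal formation control on graphs with a tight convergence time guarantee. In *CDC*, 2012.

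[15] E. Eiben, R. Ganian, and I. Kanj. The parameterized complexity of coordinated motion planning. In *SoCG*, 2023.

[16] A. Deligkas, E. Eiben, R. Ganian, I. Kanj, and M. S. Ramanujan. Parameterized algorithms for coordinated motion planning: Minimizing energy. In *ICALP*, 2024.

[17] S. Arnborg, J. Lagergren, and D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 12(2), 1991.

[18] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25(6), 1996.

[19] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.*, 141, 1995.

## Appendix

### A. Proof of Theorem 1

Whether a sequence of arcs can be executed depends only on the occupied set. We therefore view a plan as leading from an occupied set $O$ to an occupied set $O'$. Its *effect* is the bijection $O\to O'$ that sends each robot's initial vertex to its final vertex.

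A *variant* of a plan is a plan between the same occupied sets that uses no arc more often. A replacement is thus a variant with the same effect. Two plans between the same occupied sets are *$c$-close* if their effects differ at no more than $c$ vertices. A *window* is a contiguous part of a plan.

The first lemma extends two familiar arguments: deleting two swaps of the same pair of tokens, and finding equal prefix products in a finite group.

**Lemma 1 (Cancellation).** Consider disjoint windows of a plan. For each window, suppose we are given a finite chain of plans that starts with the window and whose consecutive terms are $c$-close. Then each window can be exchanged for a term of its chain so that the overall effect is unchanged, and at most $\theta$ windows are not at their last term. One may take $\theta=c!\,k^c$ or $\theta=k!-1$.

*Proof.* Keep a pointer in each chain, initially at the first term. Let $e$ be the overall effect. In the current plan, let $a_i$ be the effect of everything before window $i$. Let $e_i$ and $e_i'$ be the effects of its current and next terms. The permutation
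$$\pi_i=(e_ia_i)^{-1}e_i'a_i$$
moves at most $c$ points, and $e_i'a_i=e_ia_i\pi_i$. Advancing the pointers $i_1<\dots<i_p$ together therefore changes the overall effect to $e\,\pi_{i_p}\cdots\pi_{i_1}$.

At most $k^c$ permutations move at most $c$ points, and each has order at most $c!$. If more than $c!\,k^c$ pointers are unfinished, some permutation occurs at least as often as its order. Advance exactly that many of its pointers.

If at least $k!$ pointers are unfinished, two prefix products of their permutations coincide, counting the empty product. Advance the pointers between them.

In both cases the effect is preserved and some pointer advances. Repeat while possible. ∎

**Lemma 2.** Every plan has a variant with at most $k$ slides, and a replacement with fewer than $(k+1)!$ slides.

*Proof.* Let $f$ count the uses of each arc. At every vertex $v$,
$$\mathrm{out}_f(v)-\mathrm{in}_f(v)=\mathbf 1_O(v)-\mathbf 1_{O'}(v). \tag{1}$$
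Subtract directed cycles until the support of $f$ is acyclic.

If $f\ne0$, choose $t$ with inflow and no outflow. By (1), $t$ is free and has inflow one. Follow the support backwards from $t$ to the first occupied vertex. This is possible because, by (1), every free vertex with outflow has inflow. Slide that robot to $t$, subtract its path from $f$, and update $O$.

Equation (1) is preserved. No remaining flow touches $t$, so that robot never moves again. After at most $k$ slides, $f=0$ and $O=O'$.

For the second claim, choose a replacement with fewest slides. If it had at least $(k+1)!$, it would contain $k!$ disjoint windows of $k+1$ slides each. Give each window the two-term chain ending in a variant with at most $k$ slides. Lemma 1, with $c=k$ and $\theta=k!-1$, gives a replacement with fewer slides, a contradiction. ∎

For a polynomial bound we need chains with constant $c$. They are built from the following operation.

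Let $O$ be the occupied set, let $t\notin O$, and let $W$ be a walk from $s\in O\cup\{t\}$ to $t$. Cut $W$ at every visit to $O\cup\{t\}$, and process the segments from last to first. Skip each closed segment. For any other segment, slide the robot at its first vertex to its last vertex. This is legal, since the last vertex of the current segment is always the only free vertex of $O\cup\{t\}$, and the interior of the segment is free.

Call this plan the *pull* $\langle W\rangle$. It is *closed* if $s=t$ and *open* otherwise. It ends with occupied set $(O\cup\{t\})\setminus\{s\}$. So a pull changes the occupancy only of its endpoints, and its executability depends only on them.

We write both walks and sequences of pulls from left to right. If $W=W_1W_2$ and the two parts meet at a vertex of $O\cup\{t\}$, the definition gives
$$\langle W_1W_2\rangle=\langle W_2\rangle\langle W_1\rangle. \tag{2}$$

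For sequences of pulls, write $u\leadsto u'$ if they are joined by a chain of sequences of pulls in which consecutive terms are 2-close and the multiset of arcs of the walks never grows. This relation is transitive. It is preserved when the same pulls are added before or after both sides.

**Lemma 3.** Let $\langle V\rangle\langle W\rangle$ be executable from $O$.

(i) If $V$ and $W$ have no common endpoint, then $\langle V\rangle\langle W\rangle\leadsto\langle W\rangle\langle V\rangle$.

(ii) If they have a common endpoint, then $\langle V\rangle\langle W\rangle\leadsto\langle W'\rangle$ for a single walk $W'$.

*Proof.* Let $V$ lead from $s$ to $t$, and $W$ from $s'$ to $t'$.

(i) Both orders are executable, and $t,t'\notin O$. We use induction on the total length.

Suppose that $V$ has an interior visit to $a\in O\setminus\{s'\}$, and split $V=V_1V_2$ there. The vertex $a$ is not an endpoint of $W$, so (2) applies both before and after $\langle W\rangle$. Two uses of the induction hypothesis give
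$$\langle V\rangle\langle W\rangle=\langle V_2\rangle\langle V_1\rangle\langle W\rangle\leadsto\langle W\rangle\langle V_2\rangle\langle V_1\rangle=\langle W\rangle\langle V\rangle.$$
An interior visit of $W$ to $O\setminus\{s\}$ is handled in the same way.

Otherwise the two walks meet $O$ only within $\{s,s'\}$. In both orders, only robots starting there can move. The two orders are therefore 2-close.

(ii) If $t'=s$, then $\langle V\rangle\langle W\rangle=\langle WV\rangle$ by (2).

Assume $t'\ne s$. After $\langle V\rangle$, the vertex $s$ is free, so it cannot be the start of $\langle W\rangle$ either. The common endpoint is thus $t\ne s$, which is then occupied. Hence $s'=t$, $s\in O$, and $t,t'$ are distinct vertices outside $O$. Under these conditions we prove $\langle V\rangle\langle W\rangle\leadsto\langle VW\rangle$, again by induction on the total length.

If $V=V_1V_2$ is split at an interior visit to $O$, then (2), part (i) and induction give
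$$\langle V_2\rangle\langle V_1\rangle\langle W\rangle\leadsto\langle V_2\rangle\langle W\rangle\langle V_1\rangle\leadsto\langle V_2W\rangle\langle V_1\rangle=\langle VW\rangle.$$
If $W=W_1W_2$ is split at an interior visit to $O\setminus\{s\}$, they give
$$\langle V\rangle\langle W_2\rangle\langle W_1\rangle\leadsto\langle W_2\rangle\langle V\rangle\langle W_1\rangle\leadsto\langle W_2\rangle\langle VW_1\rangle=\langle VW\rangle.$$
In the remaining case only the robot at $s$ moves, and both plans take it to $t'$. ∎

**Lemma 4.** Every plan $u$, viewed as a sequence of one-arc pulls, satisfies $u\leadsto u'$ for some sequence $u'$ of at most $2k$ pulls.

*Proof.* Choose $u'$ with $u\leadsto u'$ and fewest pulls. If two of its pulls shared an endpoint, take such a pair closest together. Lemma 3(i) would make them adjacent, and Lemma 3(ii) would merge them. Hence the endpoint sets are pairwise disjoint, and the pulls can be reordered freely. The open pulls start at distinct vertices of the initial set $O$, so there are at most $k$ of them.

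Put the closed pulls first, so that each is executed from $O$. Each meets $O$, since otherwise it moves no robot and can be deleted.

Suppose that two closed pulls, based at $z$ and $z'$, both visit $a\in O$. Make them adjacent, and split each at $a$ using (2). This gives four consecutive pulls with endpoints
$$a\to z,\qquad z\to a,\qquad a\to z',\qquad z'\to a.$$
By the proof of Lemma 3(ii), the middle two merge into a pull from $z$ to $z'$. That pull merges with the fourth into a pull from $z$ to $a$, which merges with the first. This contradicts minimality. So each vertex of $O$ lies on at most one closed pull, and there are at most $k$ closed pulls. ∎

**Lemma 5.** A plan with $n\ge2$ moves has a replacement consisting of $O(k^3\log n)$ pulls.

*Proof.* Put $\theta=2k^2$. We maintain a replacement consisting of finished pulls and at most $\theta$ unfinished stretches. Initially the whole plan is unfinished. Let $n'$ be the total number of unfinished moves. If $n'\le4\theta$, declare each of them a pull and stop.

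Otherwise cut the stretches into at most $5\theta$ windows, each with at most $\lfloor n'/(2\theta)\rfloor$ moves. Apply Lemma 1 with $c=2$ to the chains from Lemma 4. All but at most $\theta$ windows become sequences of at most $2k$ pulls, which we declare finished. The others become variants of themselves, so together they have at most $n'/2$ moves. Earlier finished pulls remain valid, because their occupied sets are unchanged.

There are $O(\log n)$ rounds, each adding $O(k^3)$ pulls. ∎

It remains to shorten a single pull. We use two classical results on simple undirected graphs with exactly one free vertex, called the *hole*.

- **Wilson [9].** Let the graph be 2-connected and not a cycle. Except for one graph on seven vertices, the permutations produced by closed walks of the hole from a given vertex form the alternating or the symmetric group. In every case, including the exception, this group is therefore generated by permutations that move at most six robots.
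- **Kornhauser, Miller and Spirakis [10].** On $n$ vertices, every reachable configuration can be reached in $O(n^3)$ moves.

**Lemma 6.** Every pull has a replacement with $O(k^{14})$ slides.

*Proof.* Form a directed graph on the $k+1$ vertices $O\cup\{t\}$, with one arc $(a,b)$ whenever the pull executes a segment from $a$ to $b$. The pull is a plan in this graph. Any replacement there lifts to the original graph, by assigning a different executed segment to each move. It therefore suffices to show that a replacement $u$ with fewest moves in the new graph has $O(k^{14})$ moves.

The hole walks against the arcs. A *lap* is a window in which it goes once around a simple directed cycle. Any $k+1$ consecutive moves contain a lap. A lap advances each robot on its cycle to the next vertex of the cycle, skipping the vertex where the hole starts. On a cycle of length $\ell$, a sequence of $\ell-1$ consecutive laps thus has identity effect. In particular, $u$ has no lap with $\ell=2$. Put $\theta=6!\,k^6$.

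*Step 1: fewer than $k(\theta+1)$ disjoint laps go around any one cycle $\Gamma$.*

Let $E$ be the moves between two consecutive times at which the hole is on $\Gamma$, first at $a$ and then at $b$. Compare a lap followed by $E$ with $E$ followed by a lap. If $a=b$, the effect of $E$ fixes all robots on $\Gamma$, and the two orders agree.

If $a\ne b$, then $E$ changes the contents of $\Gamma$ only by filling $a$ and emptying $b$. A robot starting off $\Gamma$ ends at the same place in both orders, unless $E$ brings it to $a$. A robot starting on $\Gamma$ advances by one vertex in both orders, unless it starts at $b$ or immediately before $a$ or $b$. So the two orders are 4-close.

If there were $k(\theta+1)$ disjoint laps around $\Gamma$, we could choose $\theta+1$ disjoint windows, each containing $\ell-1$ of these laps and ending with one. In each window, move these laps to the end, latest first, by the exchanges just described. Then delete them. This is a chain of variants with 4-close consecutive terms and a shorter last term. Lemma 1 gives a shorter replacement of $u$, a contradiction.

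*Step 2: extracting frequently used arcs.*

Let $\mu=Ck^{11}$, where $C$ is a sufficiently large absolute integer. Suppose that $u$ has at least $(k+1)^3\mu$ moves. It then has a family of $(k+1)^2\mu$ disjoint laps.

While some arc belongs to at least one but fewer than $\mu$ laps of the family, remove those laps from the family. Each arc causes this at most once, so a nonempty family remains. Every arc it uses belongs to at least $\mu$ of its laps.

Let $B$ be a block of the simple undirected graph underlying these arcs. Every lap has length at least three and lies in one block. Hence $B$ is 2-connected, and every lap of the family that uses an edge of $B$ lies in $B$. If $B$ were a cycle, at least $\mu$ laps would go around one directed cycle. This contradicts Step 1, so Wilson's theorem applies to $B$.

*Step 3: replacing the laps in $B$.*

Consider a lap of the family in $B$. Its effect is a product of permutations that each move at most six robots and are realisable in the undirected graph $B$, with the hole returning to its starting vertex. By [10], each factor needs $O(k^3)$ undirected moves.

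A move against an arc $e$ can be simulated by directed moves. Take a cycle of the family through $e$, of length $\ell$. The $\ell-1$ laps that begin with $e$ have identity effect, so their last $\ell(\ell-1)-1$ moves undo $e$. Each factor is thus realised by a *gadget* of $O(k^5)$ directed moves, all on arcs of the family in $B$.

Substitute gadgets for all laps of the family in $B$. Each gadget is 6-close to the empty plan. By Lemma 1, all but at most $\theta$ gadgets can be deleted without changing the overall effect. For large enough $C$, the remaining gadgets have fewer than $\mu$ moves in total. Every arc they use lost at least $\mu$ uses when the laps were removed. The result is a shorter replacement of $u$, a contradiction.

Hence $u$ has fewer than $(k+1)^3\mu=O(k^{14})$ moves. ∎

*Proof of Theorem 1.* By Lemma 2, we may assume that the plan has fewer than $(k+1)!$ slides. Erase loops, so that each slide follows a simple path. Let $S$ consist of the initial vertices and the ends of the slides, so $|S|\le k+(k+1)!$.

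Cut every slide at its visits to $S$, and form a directed graph on $S$ with a separate arc for each segment. In this graph the plan has at most $|S|(k+1)!=2^{O(k\log(k+1))}$ moves. By Lemma 5, it has a replacement with $O(k^4\log(k+1))$ pulls. By Lemma 6, it has one with $O(k^{18}\log(k+1))=O(k^{19})$ slides.

The interiors of the segments avoid $S$, where all waiting robots stand. This replacement therefore lifts to the original graph with the same number of slides. Let $L(k)$ be the smaller of the two bounds. ∎

### B. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $w$ be admissible with $J(w)<\infty$. By induction, before turn $j$ the robots occupy the distinct vertices $w_{j-k},\dots,w_{j-1}$. The walk of turn $j$ avoids the other robots, so the walks form a plan of cost $J(w)$.

Conversely, by Theorem 1 any plan can be replaced, at no greater cost, by one with at most $L(k)$ slides. Give each slide its own round of $k$ turns, and leave all other turns empty. This gives an admissible list whose value is at most the cost of the plan. ∎

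*Proof of Corollary 1.* By Proposition 1, we minimise the summed costs of arc sets $A_{k+1},\dots,A_m$, subject to the following condition: there is an admissible list $w$ such that each $A_j$ contains a walk from $w_{j-k}$ to $w_j$ avoiding $F_j(w)$. With the initial and goal vertices marked, this is a monadic second-order condition whose length depends only on $k$. Linear objectives under a fixed such condition can be minimised in linear time on graphs of bounded treewidth [17], [18]. ∎

### C. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Cut a walk internal to $q$ at the transitions taken by $M$ itself. Each part is internal to one $r\in Q(M)$, and each part after the first begins at $\mathrm{start}(r)\in P_r$. A part ends either at the target state or at a state from which the next input leaves $r$. That input leaves $q$ exactly when $\delta_M(r,x)$ is undefined.

Since $F\cap S_r=F_r$, a walk avoiding $F$ gives a walk in $H_F$ that avoids $F$ and costs no more. Conversely, expand each arc of a finite-cost path in $H_F$ into a walk attaining its table entry. If the path avoids $F$, the result avoids $F$ and has the same cost. ∎

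*Proof of Proposition 3.* The number of signatures is at most $2^m(|\Sigma|+2)^{2m}\le K:=(|\Sigma|+2)^{3m}$. Thus $|P_q|\le p:=1+mK$ and $|U_q|\le b_sp$.

There are at most $(b_sp+1)^{k-1}$ sets $F$. For each, all shortest paths in $H_F$ avoiding $F$ are found in time $O((b_sp)^3)$.

For a fixed signature, the $j$th summand of $J_\sigma$ depends only on the variables with indices $j-k,\dots,j$. Dynamic programming over $j$, remembering the last $k$ values, therefore finds a minimiser with $O(m(b_sp)^{k+1})$ table look-ups. Each look-up takes time $O(k)$. Summing over signatures gives the stated bound, and prescribing some values does not increase it.

An element of $U_q$ is stored as a node $r$ and an index into $P_r$. The result is thus the same for all occurrences of a stored machine. ∎

### D. Proof of Proposition 4

**Lemma 7.** A transition that is not internal to $q$ and ends in $S_q$ ends at $\mathrm{start}(q)$. If $x$ leaves $q$ from $a$, then the existence, target and cost of the transition do not depend on $a$.

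*Proof.* The transition ends at $\mathrm{start}(r')$ for a node $r'$ that is not strictly below $q$. If this state lies in $S_q$, the chain of start nodes from $r'$ passes through $q$. Hence $\mathrm{start}(r')=\mathrm{start}(q)$. For the second claim, an input that leaves $q$ is handled by $q$ and its ancestors alone. ∎

*Proof of Proposition 4.* For each turn $j$, choose a simple shortest path. A *piece* is a maximal part of this path, possibly a single state, that lies in $S_q$ and uses only transitions internal to $q$.

There is an initial piece exactly when $j-k\in I$. Any other piece follows a non-internal transition, so it begins at $\mathrm{start}(q)$ by Lemma 7. As the path is simple, there is at most one such piece. Every piece either ends the path or is followed by an input that leaves $q$.

Record the ending of the initial piece in $\alpha_j$ and that of the other piece in $\beta_j$, using $\mathsf{none}$ for a missing piece. This defines $\sigma$. The pieces together cost at least $J_\sigma(w|_I)$.

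Given $v$, replace each piece by a walk attaining the corresponding term of $J_\sigma(v)$. By Lemma 7, the new pieces connect to the remaining transitions, whose costs are unchanged. The resulting walks have the endpoints required by the new list. Inside $S_q$ they avoid the waiting robots by the definition of $J_\sigma$. Outside $S_q$, neither the walks nor the waiting robots have changed. Their total cost is at most
$$J(w)-J_\sigma(w|_I)+J_\sigma(v)\le J(w).$$
∎

### E. Proof of Theorem 2

*Correctness.* By induction from the states upwards, the parking set of a marked node contains all initial and goal states below it. So the restricted minimisations are well defined, and the returned list is admissible. If the problem is infeasible, this list has infinite value by Proposition 1.

Otherwise take an optimal admissible list $w$. For the proof only, process all refined nodes other than $q_0$ in the unfolded tree, children before parents. We arrange that, just after $q$ is processed, all waypoints in $S_q$ lie in $P_q$. This holds trivially for states.

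When $q$ is reached, its waypoints lie in $U_q$. Take the signature $\sigma$ from Proposition 4. If $q$ is unmarked, $I$ contains no pinned index. If $q$ is marked, $\sigma$ and $w|_I$ satisfy the online restrictions. In both cases $w|_I$ is among the maps over which $v^\sigma$ was minimised.

Substituting $v^\sigma$ therefore keeps the list admissible and optimal. It puts the waypoints of $S_q$ in $P_q$ and changes no other waypoint. At the end, an optimal list takes all its values in $U_{q_0}$. The minimisation at $q_0$ thus returns an optimal list.

*Time.* The offline step calls Algorithm 2 once per stored machine. The online step calls it at most $2kd$ times, and the factor $k$ is absorbed in $\tau$.

To output the plan, drop the empty turns and expand the stored simple paths depth first. Each arc of such a path either includes a leaving input or joins two distinct states, so it yields at least one move. The recursion has depth at most $d$, and each step needs time $O(k)$ to locate its table entry. The time between consecutive moves is therefore $O(kd)$. ∎

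### F. Proof of Theorem 3

NP-hardness follows from [11], or from the reduction in Appendix G.

For membership, guess an admissible list $w$. It has $m=O(k^{20})$ entries, each named by a path of length at most $d\le N$. By Proposition 1, it suffices to evaluate $J(w)$ in polynomial time.

To compute one term $\mathrm{dist}_F(a,t)$, apply Proposition 2 from the bottom up with the sets
$$P_q=\{\mathrm{start}(q)\}\cup\big(S_q\cap(F\cup\{a,t\})\big).$$
Its proof applies to any parking sets that contain the start states. At $q$, compute only the entries for the set $F\cap S_q$.

At most $(k+1)d$ refined nodes meet $F\cup\{a,t\}$. All others are handled once per stored machine. Every graph $H_F$ has polynomial size, and every finite entry is at most $b_s^d$ times the largest cost. The computation is thus polynomial in bit operations. ∎

### G. Proof of Theorem 4

We reduce from Clique, which is W[1]-hard in the clique size $\kappa$ [19]. Let the given simple graph have vertices $1,\dots,n$. For $1\le i,j\le\kappa$, let $E_{ij}$ be the equality relation if $i=j$ and the adjacency relation otherwise. A $\kappa$-clique exists exactly when there are $x_i,y_j\in\{1,\dots,n\}$ with $(x_i,y_j)\in E_{ij}$ for all $i,j$.

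*Construction.* For all $i,j$, create these directed paths of zero cost:

- a row $R_i^0,\dots,R_i^n$ and a column $K_j^1,\dots,K_j^{n+1}$;
- a feeder $A_j^0,\dots,A_j^n,g'_{1j},\dots,g'_{\kappa j},A_j^{n+1}$;
- a drain $D_i^0,h'_{i1},\dots,h'_{i\kappa},D_i^1,\dots,D_i^{n+1}$;
- the paths $s_{ij},g_{ij},R_i^0$ and $K_j^{n+1},h_{ij},t_{ij}$;
- the arcs $g_{ij}\to g'_{ij}$ and $h'_{ij}\to h_{ij}$.

For $1\le x,y\le n$, add these arcs:

- $R_i^x\to D_i^x$, of cost $\kappa x$;
- $A_j^y\to K_j^y$, of cost $\kappa(n-y)$;
- $R_i^{x-1}\to K_j^{y+1}$, of cost $n-x+y$, if $(x,y)\in E_{ij}$.

The graph is acyclic. A topological order lists the $s$-vertices, the $g_{ij}$, the feeders, rows, drains, columns, the $h_{ij}$, and the $t$-vertices. There are $k=4\kappa+3\kappa^2$ robots:

| Robot | Start | Goal |
|---|---|---|
| row blocker $i$ | $R_i^0$ | $D_i^n$ |
| column blocker $j$ | $A_j^1$ | $K_j^{n+1}$ |
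| drain sweeper $i$ | $D_i^0$ | $D_i^{n+1}$ |
| feeder sweeper $j$ | $A_j^0$ | $A_j^{n+1}$ |
| probe $ij$ | $s_{ij}$ | $t_{ij}$ |
| entry gate $ij$ | $g_{ij}$ | $g'_{ij}$ |
| exit gate $ij$ | $h'_{ij}$ | $h_{ij}$ |

The cost bound is $2\kappa^2n$.

*From a plan to a clique.* Sweepers and gates have unique routes. Row blocker $i$ leaves its row for its drain at some $R_i^{x_i}$. Column blocker $j$ enters its column at some $K_j^{y_j}$. Probe $ij$ must use row $i$, the arc of some pair $(a_{ij},b_{ij})\in E_{ij}$, and column $j$. By acyclicity, a robot never leaves its goal after reaching it.

Probe $ij$ can start only after its entry gate has moved to $g'_{ij}$. The feeder sweeper must pass $g'_{ij}$ before that. This sweeper starts behind column blocker $j$, so the blocker has by then entered its column, where it stays. The probe must pass the end of that column, so it enters ahead of the blocker. Hence $b_{ij}\ge y_j$.

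The drain sweeper must pass the goal of row blocker $i$, so it is ahead when that blocker enters the drain. It has then passed $h'_{ij}$. So the exit gate has reached $h_{ij}$, and probe $ij$ has already passed $h_{ij}$. The blocker was therefore in its row throughout the probe's passage, and it started ahead of the probe. Hence $x_i\ge a_{ij}$.

The total cost is
$$2\kappa^2n+\sum_{i,j}\big[(x_i-a_{ij})+(b_{ij}-y_j)\big].$$
If it meets the bound, then $(x_i,y_j)=(a_{ij},b_{ij})\in E_{ij}$ for all $i,j$, so a clique exists.

*From a clique to a plan.* Given suitable $x_i,y_j$, proceed as follows.

1. Move the blockers to $R_i^{x_i}$ and $K_j^{y_j}$.
2. Send the feeder sweepers, and then the entry gates, to their goals.
3. Send the probes to their goals one at a time, using the pairs $(x_i,y_j)$.
4. Send the exit gates, then the drain sweepers, and finally the blockers to their goals.

Every move is legal, and the cost is $2\kappa^2n$.

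*Case (i).* At each row vertex, route its arcs into columns through a binary out-tree attached by one arc, with the costs on the last arcs. Do the same for the arcs leaving each $K_j^{n+1}$. Only probes can use these trees and still reach their goals, so the argument above is unchanged. All out-degrees are now at most three, and the graph is one machine with three inputs.

*Case (ii).* We nest the acyclic graph along a topological order $v_1,\dots,v_h$, as in [6], using one input for each arc. Let $M_1$ have the single state $v_1$. For $i>1$, let $M_i$ have the state $v_i$ and a start node $r_i$ refined by $M_{i-1}$.

At $v_i$, the input $e$ is undefined if $v_i$ is the tail of $e$, and is a self-loop otherwise. At $r_i$, the input $e$ is defined only if $v_i$ is its head. It then leads to $v_i$ at the cost of $e$. The HiMM with root $M_h$ has exactly the transitions of the constructed graph, together with self-loops, and each machine has at most two nodes.

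Both constructions take polynomial time, and $k$ depends only on $\kappa$. ∎
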